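# How Much of the First Stage Survives in Its Neighbor Graph? Sharp Exponents for Two-Stage CATE Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighborhood Effect-Aware Regularization (NEAR) passes a first-stage estimate of the conditional average treatment effect (CATE) to the second stage as a sparse graph. The graph's support records which units have similar estimates, but it gives neither their values nor their order. We ask what this support is worth to the best possible second stage. For a $\beta$-Hölder CATE in dimension $d$, with $\beta\le1$, we determine the minimax exponent given oracle top-$K$ neighbor lists, for every fixed $K$. There are two transitions. For $\beta\le1/2$, the lists do not improve the exponent. For $\beta\ge d/(2d-1)$, one neighbor per unit gives the same exponent as a complete ranking. No condition on gradients or level sets is needed, and the upper bound extends to inaccurate first stages. Keeping only mutual neighbors can erase the entire gain: in ten dimensions it does so for all $\beta\le0.92$. Rounding the estimates before building the mutual graph restores the ranking exponent for every $\beta$, in polynomial time. A coarser first stage can therefore give a polynomially more informative graph than the true CATE.

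## 1 Introduction

Two-stage CATE learners regress a noisy pseudo-outcome on covariates (Kennedy, 2023). NEAR (Anonymous, 2027) stabilizes this regression with a graph. Each unit lists the $K$ units with the closest plug-in CATE estimates, reciprocal choices become edges, and the second stage penalizes prediction differences along them. The reported gains persist with $K=2$ and uniform weights.

The existing analysis bounds the bias caused by this graph and describes variance reduction at the training nodes. It does not say whether the graph can improve the out-of-sample rate.

There is reason to doubt that it can. With uniformly distributed estimates and fixed $K$, a constant fraction of the gaps between consecutive estimates are crossed by no list. The graph then has order $n$ components, and smoothing within them reduces variance by only a constant factor. Any larger gain must come from using the covariates to fit the components together. We therefore ask:

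> *How much of the first stage can a second stage recover from the selected pairs alone, and does a more accurate first stage always select more informative pairs?*

The answer depends on whether a function can change value on a set too thin for the sample to see. A rough function can, and its neighbor lists may then never leave small regions. A more regular function must spend volume on intermediate values, and this forces links between regions.

**Contributions.**

1. We determine the minimax exponent for regression with top-$K$ lists, for all $d\ge1$, $0<\beta\le1$, and fixed $K$. Above an explicit smoothness threshold it equals the exponent previously obtained from a full ranking.
2. We show that mutual selection strictly lowers the exponent whenever $d\ge3$ and $1/2<\beta<1$.
3. We show that rounding repairs the mutual graph. The resulting estimator is efficient and needs no regularity of the first stage.

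## 2 Related Work

**Regression with ordinal information.** The closest result is due to Xu et al. (2020). Given noisy labels and the true ranking of $n$ points, they establish the minimax rate $n^{-2/3}+n^{-2\beta/d}$ up to logarithms. They also treat partial labeling and noisy rankings. Their estimator runs isotonic regression along the ranking, which is unavailable here. For $\beta\ge d/(2d-1)$ we obtain their exponent from neighbor lists, or from just the unordered pairs of ranks $\{1,2\},\{3,4\},\ldots$. Our first two lower-bound constructions adapt theirs.

**Unweighted neighbor graphs.** Von Luxburg & Alamgir (2013), Terada & von Luxburg (2014), and Arias-Castro (2017) study recovery of densities or hidden positions when the number of neighbors grows. Here the degree is fixed, the graph is fragmented, and the hidden coordinate is an unknown function of observed covariates.

**Calibration and spectral regression.** Causal isotonic calibration (van der Laan et al., 2023) transforms the values of a CATE estimate. Our estimators compete with Lipschitz transformations of those values without seeing them. Regression on low Laplacian eigenfunctions, used in Section 4.2, follows Belkin & Niyogi (2004) and is related to spectral learning from positive pairs (HaoChen et al., 2021).

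## 3 Problem Setup

**Second-stage data.** Let $\tau:[0,1]^d\to[0,1]$ be the CATE. Let $s:[0,1]^d\to[0,1]$ be the plug-in estimate, which we call the *score*. Write $\|\cdot\|$ and $\|\cdot\|_n$ for the population and empirical $L^2$ norms, and put $\mathcal R(f)=\|f-\tau\|^2$.

**Assumption 1** (Sampling). *The score is fixed, as when it is fitted on an independent sample. The covariates $X_1,\ldots,X_n$ are i.i.d. uniform on $[0,1]^d$. The reference pseudo-outcomes are $Z_i=\tau(X_i)+\xi_i$. Given the covariates, the $\xi_i$ are independent, centered, and $\sigma$-sub-Gaussian.*

Estimators use fitted pseudo-outcomes $\widehat Z_i$, whose error is $\zeta_n=\|\widehat Z-Z\|_n$. For a fixed $\Lambda\ge1$, we measure first-stage error by

$$\Delta=\inf\{\|\tau-\phi\circ s\|^2:\ \phi:[0,1]\to[0,1]\text{ is }\Lambda\text{-Lipschitz}\}\le\|\tau-s\|^2 .$$

**Lists and mutual edges.** Fix $K\ge1$. The *list* $\mathcal N(i)$ is the set of $K$ other units whose scores are closest to $s(X_i)$. Ties are broken by adding $\epsilon V_i$ to the scores and letting $\epsilon\downarrow0$, where the *keys* $V_i$ are independent and uniform on $[0,1]$. The *mutual graph* is

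$$\mathcal E=\{\{i,j\}:j\in\mathcal N(i),\ i\in\mathcal N(j)\}.$$

These are NEAR's neighborhoods and edges, with the radius filter disabled and ties broken at random. An estimator sees $(X_i,\widehat Z_i)_{i\le n}$ and either the lists or $\mathcal E$. It sees no scores, keys, or edge weights.

**Minimax risk.** For $0<\beta\le1$, let $\mathcal H_\beta$ contain the functions $f:[0,1]^d\to[0,1]$ with $|f(x)-f(y)|\le\|x-y\|_\infty^\beta$. Let $\mathfrak M_{\rm list}$ and $\mathfrak M_{\rm mut}$ denote $\inf_{\widehat f}\sup_{\tau\in\mathcal H_\beta}\mathbb E\mathcal R(\widehat f)$ in the two observation schemes, with $s=\tau$, $\widehat Z=Z$, and standard Gaussian noise.

This model is realized by a trial with treatment $A\sim\mathrm{Bernoulli}(1/2)$ and outcome $Y=(A-\frac12)\tau(X)+N(0,\frac14)$. There $Z=(4A-2)Y$, and $A$ is independent of $(X,Z)$.

The minimax exponents with no graph (Stone, 1982) and with a full ranking (Xu et al., 2020) are

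$$\alpha_0=\frac{2\beta}{2\beta+d},\qquad \alpha_{\rm rank}=\min\Big\{\frac23,\frac{2\beta}d\Big\}.$$

Define

$$D_1=3d-(4d-2)\beta,\qquad D=\operatorname{median}\{d,\ D_1,\ d+2\beta\},\qquad \alpha=\min\Big\{\frac23,\frac{2\beta}D\Big\}.$$

## 4 Method

Both estimators divide the cube into $p=L^d$ cells of side $h=1/L$. A *cell function* is constant on each cell. Cells are *adjacent* if they share a face. Each estimator uses the graph to build a small class of cell functions and then runs least squares over it.

### 4.1 Elimination from neighbor lists

A candidate score should vary little within lists. It should also predict links: separate regions that cross the same score values ought to be joined. We eliminate candidates for which too many such links are missing.

Fix $\eta\in(0,\alpha/2)$ and set

$$\delta=n^{-\alpha/2+\eta},\qquad L=\lceil2\delta^{-1/\beta}\rceil,\qquad k=\lceil\log_2n\rceil .$$

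A *tube* is a run of consecutive cells along one axis. For a tuple $\mathbf f=(f_1,\ldots,f_k)$ of cell functions, the *$\mathbf f$-distance* between cells $c,c'$ is $\max_i|f_i(c)-f_i(c')|$.

A nonempty set $W$ of cells is a *$t$-witness against coordinate $i$* if it contains at least $|W|^{1-1/d}/(4k)$ disjoint tubes such that:

- $f_i$ differs by more than $3t$ between the two end cells of each tube;
- every cell of these tubes is at $\mathbf f$-distance more than $3t$ from every cell outside $W$.

Let $\mathcal C_0$ contain all cell functions with values in $\delta\mathbb Z\cap[0,1]$. If $\beta\le1/2$, set $R=0$. Otherwise set $R=\lceil3/\eta\rceil$ and give each unit an independent uniform label in $\{0,\ldots,R-1\}$. Starting from $t_0=2\delta$ and $H_0=n$, define

$$t_{r+1}=(40k+41)t_r,\qquad H_{r+1}=n\delta^2\log^4n+n^{-\eta/3}H_r,\qquad N_r=\lceil2n\delta^2+2kH_rn^{-\eta/2}\rceil .$$

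Round $r=0,\ldots,R-1$ has three steps.

1. Call $f\in\mathcal C_r$ *admissible* if it changes by at most $3t_r$ across adjacent cells, and $|f(X_i)-f(X_j)|\le3t_r$ whenever $i$ has label $r$ and $j\in\mathcal N(i)$.
2. For each $k$-tuple of admissible functions, mark every coordinate that has $N_r$ disjoint $t_r$-witnesses against it. The *survivors* are the admissible functions that are never marked.
3. Let $\mathcal C_{r+1}$ be a smallest nonempty uniform $40(k+1)t_r$-cover of the survivors by $[0,1]$-valued cell functions.

The estimator $\widehat f_{\rm list}$ minimizes $\|f-\widehat Z\|_n$ over $f=\phi\circ g$. Here $g\in\mathcal C_R$, and $\phi$ ranges over a smallest uniform $\delta$-net of the $\Lambda$-Lipschitz maps of $[0,1]$ into itself.

### 4.2 Spectral regression after rounding

Build the mutual graph from the rounded score $\bar s=\lfloor n^{1/3}s\rfloor/n^{1/3}$, and take $L=\lfloor(n/\log^2n)^{1/d}\rfloor$. Up to normalization, NEAR's uniform-weight penalty is

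$$\Omega(f)=\frac1n\sum_{\{i,j\}\in\mathcal E}\{f(X_i)-f(X_j)\}^2 .$$

Diagonalize $\Omega$ on cell functions with respect to $\|\cdot\|$. Let $\mathcal S$ be the span of the eigenfunctions with eigenvalue below $1/40$. The estimator $\widehat f_{\rm round}$ is the least-squares fit in $\mathcal S$, clipped to $[0,1]$. It takes $O(n^3)$ arithmetic operations with standard linear algebra.

## 5 Neighbor Graphs and CATE Risk

Constants $c,C>0$ depend only on $d,\beta,K,\sigma,\Lambda,\eta$, and $n$ is sufficiently large in terms of these quantities.

### 5.1 The exact exponent for neighbor lists

**Theorem 1** (Risk from lists). *Under Assumption 1, for every $s\in\mathcal H_\beta$ and every measurable $\tau$,*

$$\mathbb E\mathcal R(\widehat f_{\rm list})\le C\big(\Delta+n^{-\alpha+3\eta}+\mathbb E\zeta_n^2\big).$$

**Theorem 2** (Matching lower bound). *We have $\mathfrak M_{\rm list}\ge c\,n^{-\alpha}/\log^6n$. Consequently, $\mathfrak M_{\rm list}=n^{-\alpha+o(1)}$.*

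Appendices A.2 to A.4 contain the proofs. For $d\ge2$ there are three regimes.

| Smoothness | Exponent $\alpha$ | Same exponent as |
|---|---|---|
| $\beta\le\frac12$ | $\frac{2\beta}{2\beta+d}$ | no graph |
| $\frac12<\beta<\frac d{2d-1}$ | $\frac{2\beta}{3d-(4d-2)\beta}$ | neither (strictly between) |
| $\beta\ge\frac d{2d-1}$ | $\min\{\frac23,\frac{2\beta}d\}$ | a full ranking |

For a Lipschitz CATE in three dimensions, one neighbor per unit improves the rate from $n^{-2/5}$ to $n^{-2/3+o(1)}$. For $d\ge3$, the last row is also the exponent for observing every $\tau(X_i)$ without noise.

Theorem 1 remains true for the matching that pairs consecutive ranks (Remark 1). NEAR's Oracle diagnostic starts from a matching of this kind.

### 5.2 The cost of mutual selection

**Theorem 3** (Mutual graphs). *With $\alpha_1=\max\{\alpha_0,(6\beta-4)/d\}$,*

$$\mathfrak M_{\rm mut}\ge c\,n^{-\alpha_1}/\log^8n .$$

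The proof is in Appendix A.5. For $d\ge3$ and $1/2<\beta<1$ we have $\alpha_1<\alpha$, so discarding unreciprocated choices costs a power of $n$. If $3\beta^2+(d-2)\beta\le d$, then $\alpha_1=\alpha_0$ and the oracle mutual graph does not improve the exponent at all. For $d=10$ this covers $\beta\le0.92$, whereas lists match a ranking from $\beta=10/19$ onward.

### 5.3 Rounding restores the gain

**Theorem 4** (Rounded mutual graphs). *Under Assumption 1, for every $\tau\in\mathcal H_\beta$ and every measurable $s$,*

$$\mathbb E\mathcal R(\widehat f_{\rm round})\le C\Big\{\Delta+n^{-2/3}+\Big(\frac{\log^2n}n\Big)^{2\beta/d}+\mathbb E\zeta_n^2\Big\}.$$

The proof is in Appendix A.6. For $d\ge3$ and every $\beta<1$, we have $\alpha_1<\alpha_{\rm rank}$. In worst-case risk, the rounded oracle graph therefore beats every use of the exact oracle mutual graph by a power of $n$. Exact scores can confine neighbors to small regions, while rounding mixes units from the whole level set.

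## 6 Conclusion

A fragmented graph of bounded degree can carry as much information as a ranking, at the level of minimax exponents. Whether it does depends on the regularity of the score and on the selection rule. Accuracy of the score is not sufficient.

**Limitations and future work.** The results assume uniform covariates and an independently fitted score. They measure the information in the graph's support and do not analyze NEAR's trained networks. The lower bounds are worst-case statements about rough functions. The estimator of Section 4.1 uses exhaustive search. An efficient version, and the exact exponent of the unrounded mutual graph near $\beta=1$, remain open.

## A Proofs and Risk Analysis

"With high probability" means with failure probability $o(1/n)$, uniformly in $s$. The loss is at most one, so these failures do not affect the risk bounds.

### A.1 Standard tools

A class *$\gamma$-shatters* a set if there are thresholds $y_x$ such that every pattern of inequalities $f(x)\ge y_x+\gamma$ or $f(x)\le y_x-\gamma$ on that set is realized by a member. We use three published facts.

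**(F1)** Let $0<\epsilon<1$. A class of $[0,1]$-valued functions on $p$ points that $\epsilon/4$-shatters at most $v$ points has a uniform $\epsilon$-cover of log cardinality at most $C(1+v)\log^2(2p/\epsilon)$ (Alon et al., 1997).

**(F2)** A finite nonempty $B\subset\mathbb Z^d$ meets at least $|B|^{1-1/d}$ lines parallel to some one axis (Loomis & Whitney, 1949).

**(F3)** Consider independent positive semidefinite matrices of size at most $p$ and norm at most $b$. If their expected sum is at least $\mu I$, their sum is at least $\mu I/2$ except with probability $pe^{-\mu/(8b)}$ (Tropp, 2012).

For both estimators $n/p\ge\log^2n$. Thus, with high probability, every cell count lies between $n/(2p)$ and $2n/p$. Call such a sample *balanced*. On a balanced sample, $\|f\|^2$ and $\|f\|_n^2$ are within a factor of two for all cell functions.

**Lemma 1** (Least squares). *Condition on a balanced sample of covariates, and on the keys and labels. Let $H\ge1$, and let $\mathcal F$ be a set of at most $e^H$ cell functions or a space of them of dimension at most $H$. For every $f^\circ\in\mathcal F$, the least-squares fit satisfies*

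$$\mathbb E\mathcal R(\widehat f)\le C\big(\|f^\circ-\tau\|^2+\|f^\circ-\tau\|_n^2+H/n+\mathbb E\zeta_n^2\big).$$

*Proof.* Optimality gives $\|\widehat f-f^\circ\|_n^2\le2\langle\widehat Z-f^\circ,\widehat f-f^\circ\rangle_n$. Hence

$$\|\widehat f-f^\circ\|_n\le2\|f^\circ-\tau\|_n+2\zeta_n+2\sup_{f\in\mathcal F\setminus\{f^\circ\}}\frac{|\langle\xi,f-f^\circ\rangle_n|}{\|f-f^\circ\|_n}.$$

The supremum has second moment at most $CH/n$, by the sub-Gaussian maximal inequality or by orthogonal projection. Balance and the triangle inequality finish the proof. □

### A.2 The candidate class shrinks

The choice of $\delta$ gives

$$\delta\ge n^{-1/3+\eta},\qquad \delta\ge n^{-\beta/D+\eta}\ge n^{-\beta/d+\eta},\qquad p\le Cn^{1-\eta}.\tag{1}$$

In this subsection and the next, assume $\beta>1/2$ until the proof of Theorem 1.

**Lemma 2** (Separated cells give witnesses). *Suppose each coordinate of $\mathbf f$ changes by at most $3t$ across adjacent cells. If $v$ cells have pairwise $\mathbf f$-distance above $18(k+1)t$, then there are at least $v-4^d$ disjoint sets, each a $t$-witness against some coordinate.*

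*Proof.* We grow balls as in Leighton & Rao (1999). For each of the $v$ cells, let $B_q$ be the closed ball about it of $\mathbf f$-radius $9qt$. Since $p\le2^k$, some $q\le k$ has $|B_{q+1}|\le2|B_q|$. Put $B=B_q$ and $W=B_{q+1}$. The resulting sets $W$ are disjoint. Discard those with $|B|>(L/4)^d$, of which there are at most $4^d$.

For each remaining set, (F2) gives $|B|^{1-1/d}$ parallel lines of cells meeting $B$. At most $|W|/L\le|B|^{1-1/d}/2$ of them lie entirely in $W$. On each other line, walk from a cell of $B$ toward a cell outside $W$. Stop at the first cell whose distance from the center exceeds $9qt+3t$.

The resulting tube stays within distance $9qt+6t$ of the center. It therefore lies in $W$, at distance above $3t$ from the complement. Its end cells differ by more than $3t$ in some coordinate. One coordinate accounts for at least $|B|^{1-1/d}/(2k)\ge|W|^{1-1/d}/(4k)$ tubes. □

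**Lemma 3** (Entropy reduction). *For every sample and every $r\le R$, we have $\log|\mathcal C_r|\le H_r$. Moreover, $H_R\le3n\delta^2\log^4n$.*

*Proof.* By (1), $\log|\mathcal C_0|\le Cp\log n\le n$.

Suppose the survivors of round $r$ shatter $v=kN_r+4^d$ cells with margin $10(k+1)t_r$. Since $v\le p\le2^k$, we can give these cells distinct $k$-bit strings. For each bit, choose a survivor realizing its pattern. This tuple separates the cells by at least $20(k+1)t_r$. By Lemma 2, one coordinate has $N_r$ disjoint witnesses against it, contradicting survival.

Now (F1) gives $\log|\mathcal C_{r+1}|\le CkN_r\log^2n\le H_{r+1}$. Iterating the recursion gives $H_R\le2n\delta^2\log^4n+n^{1-R\eta/3}$, and the last term is at most one. □

### A.3 The score is not eliminated

**Quantile bins.** Let $F$ be the distribution function of $s(X)$, and put

$$U_i=(1-V_i)F(s(X_i)-)+V_iF(s(X_i)).$$

The $U_i$ are i.i.d. uniform and are ordered like the tie-broken scores. Place unit $i$ in *bin* $\lceil nU_i\rceil$. Let $P_j$ be the law of a covariate given that its unit is in bin $j$. Then $n^{-1}\sum_jP_j$ is Lebesgue measure.

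Scores in bin $j$ lie in the closed interval $I_j$ between the $(j-1)/n$ and $j/n$ quantiles, with $\min s$ and $\max s$ as the extreme quantiles. Write $w_j$ for its length and $w(\mathcal B)=\sum_{j\in\mathcal B}w_j$. Then

$$\sum_jw_j\le1,\qquad w_j\le2n^{-\beta/d}.\tag{2}$$

For the second bound, take a point where $s$ equals the midpoint of $I_j$. The open ball of radius $(w_j/2)^{1/\beta}$ about it has probability at least $(w_j/2)^{d/\beta}$. It maps into the interior of $I_j$, which has probability at most $1/n$.

Call bin $j$ *$r$-clean* if each of the bins $j-K-1,\ldots,j+K+1$ holds exactly one unit and all these units have label $r$. Call a tube *steep* if $s$ differs by at least $\delta$ between every point of its first cell and every point of its last. Put $G=\lceil\log^2n\rceil$.

The next lemma is uniform in the excluded bins. This allows those bins to depend on earlier rounds.

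**Lemma 4** (Steep tubes have mass in clean bins). *With high probability over the bin assignments and labels, the following holds for every $r$, every steep tube $T$, and every set $\mathcal B$ of bins with $w(\mathcal B)\le\delta/(8G)$:*

$$\sum_{j\notin\mathcal B,\ j\ r\text{-clean}}P_j(T)\ \ge\ \frac{c\,nh^{d-1}\delta^{1/\beta}}{\log^5n}\,(|\mathcal B|+1)^{1-1/\beta}.$$

*Proof.* First take any set $\mathcal B'$ with $w(\mathcal B')\le\delta/2$. Along each line through $T$ parallel to its axis, $s$ crosses an interval of length $\delta$. Removing the $I_j$ with $j\in\mathcal B'$ leaves at most $|\mathcal B'|+1$ intervals, of total length at least $\delta/2$. Crossing the interior of an interval of length $y$ takes distance at least $y^{1/\beta}$. Convexity and integration over the cross-section give

$$\sum_{j\notin\mathcal B'}P_j(T)\ge nh^{d-1}(\delta/2)^{1/\beta}(|\mathcal B'|+1)^{1-1/\beta}.\tag{3}$$

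Next divide the bins into $O(\log n)$ classes. One class has $w_j\le n^{-2}$, and within each other class the $w_j$ agree up to a factor of two. Sort each class by decreasing $P_j(T)$ and cut it into consecutive groups of $G$ bins, with a possibly shorter last group. These groups are deterministic.

The bin counts are independent Poisson$(1)$ variables conditioned on summing to $n$, an event of probability at least $c/\sqrt n$. Before conditioning, any $G$ bins include $cG$ with disjoint windows. Each of these is $r$-clean independently, with probability $(eR)^{-2K-3}$. A full group thus has no $r$-clean bin with probability at most $C\sqrt n\,e^{-cG}$. There are at most $n^2$ tubes. With high probability, every full group for every tube therefore has an $r$-clean representative for every $r$.

Map each bin $j$ outside the first group of its class to the representative $j^*$ of the preceding group. This map is at most $G$-to-one, with

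$$P_j(T)\le P_{j^*}(T),\qquad w_j\le2w_{j^*}+n^{-2}.$$

Let $\mathcal B'$ contain the first groups and all $j$ with $j^*\in\mathcal B$. By (1) and (2),

$$w(\mathcal B')\le2Gw(\mathcal B)+n^{-1}+Cn^{-\beta/d}G\log n\le\delta/2,$$

and $|\mathcal B'|+1\le C(|\mathcal B|+1)\log^3n$. The sum in the lemma is at least $1/G$ times the left side of (3). Since $-1<1-1/\beta\le0$, the claim follows. □

We use three properties of lists.

- **(N1)** $\mathcal N(i)$ contains a unit whose rank is adjacent to that of $i$.
- **(N2)** Given the ranks, $\mathcal N(i)$ is contained in, and determined by, the units within $K$ ranks of $i$.
- **(N3)** On a balanced sample, $|s(X_i)-s(X_j)|\le\delta$ for $j\in\mathcal N(i)$.

The last holds because the cell of $i$ contains at least $K$ other units.

**Lemma 5** (Survival). *With high probability, in every round $r$, every $f\in\mathcal C_r$ with $\|f-s\|_\infty\le t_r$ survives.*

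*Proof.* Such an $f$ is admissible by continuity of $s$ and (N3). We show that it is not marked.

*Conditioning.* Fix bin assignments and labels satisfying Lemma 4. Call a unit *fresh* if it lies in bin $j-1$, $j$, or $j+1$ for some $r$-clean $j$. Condition also on the covariates and keys of all other units.

Every unit with a label other than $r$ is more than $K$ ranks from every fresh unit. By (N2), $\mathcal C_r$ is now fixed. The fresh covariates remain independent, each with the law of its bin.

Fix a tuple $\mathbf f\in\mathcal C_r^k$ having a coordinate within $t_r$ of $s$ and $N_r$ disjoint witnesses against that coordinate. The tubes of these witnesses are steep, since $3t_r-2t_r\ge\delta$. We bound the probability that the tuple is admissible.

*Discarding exceptional witnesses.* For a witness $W$, let $m_W=n\operatorname{vol}(W)\ge1$, and let $T_W$ be the union of its tubes. With $P_0=P_{n+1}=0$, put

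$$\mathcal B_W=\{j:\max(P_{j-1}(W),P_{j+1}(W))>1/2\}.$$

Since $\sum_jP_j(W)=m_W$, we have $|\mathcal B_W|\le4m_W$. Disjointness gives $\sum_Wm_W\le n$. It also puts each bin in at most two sets $\mathcal B_W$, so $\sum_Ww(\mathcal B_W)\le2$.

Discard the witnesses with $m_W>\delta^{-2}$ or $w(\mathcal B_W)>\delta/(8G)$. By (1), there are at most $n\delta^2+16G/\delta\le2n\delta^2$ of them.

*Counting forced links.* Each remaining witness has at least $(m_W/n)^{1-1/d}h^{1-d}/(4k)$ tubes. Lemma 4 gives

$$\sum_{j\notin\mathcal B_W,\ j\ r\text{-clean}}P_j(T_W)\ \ge\ \frac{c\,n^{1/d}\delta^{1/\beta}m_W^{\,2-1/d-1/\beta}}{\log^6n}\ \ge\ \frac{c\,(n\delta^{D/\beta})^{1/d}}{\log^6n}\ \ge\ 12n^{\eta/2}.\tag{4}$$

For the second inequality, minimize over $1\le m_W\le\delta^{-2}$. The two endpoints give $(n\delta^{d/\beta})^{1/d}$ and $(n\delta^{D_1/\beta})^{1/d}$, and $D=\max(d,D_1)$ when $\beta>1/2$. The third inequality follows from (1).

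For an $r$-clean $j$, let $E_j$ be the event that, for some remaining $W$, the unit in bin $j$ lies in $T_W$ and both its rank neighbors lie outside $W$. By (N1) and the definition of a witness, $E_j$ makes the tuple inadmissible. The sets $T_W$ are disjoint, so

$$\Pr(E_j)\ge\tfrac14\sum_{W:\,j\notin\mathcal B_W}P_j(T_W).$$

Events with indices in one residue class modulo three are independent. Using the class with the largest total probability, (4) gives

$$\Pr(\mathbf f\text{ is admissible})\le\exp\{-n^{\eta/2}(N_r-2n\delta^2)\}\le e^{-2kH_r}.$$

There are at most $e^{kH_r}$ tuples by Lemma 3, and $H_r\ge n^{1/3}$. A union bound over tuples and rounds completes the proof. □

*Proof of Theorem 1.* The class $\mathcal C_0$ contains a function uniformly within $t_0$ of $s$. For $\beta>1/2$, Lemma 5 and induction show that, with high probability, $\mathcal C_R$ contains one within $t_R\le\delta\log^Cn$. Lemma 3 gives $\log|\mathcal C_R|\le Cn\delta^2\log^4n$. For $\beta\le1/2$, both conclusions hold with $R=0$, because $D=d+2\beta$ implies $p\le Cn\delta^2$.

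The net of maps $\phi$ has log cardinality at most $C/\delta\le Cn\delta^2$. Every $\phi\circ s$ in the definition of $\Delta$ is uniformly within $\delta\log^Cn$ of the final class. Apply Lemma 1, take expectations, and use $\delta^2\log^Cn\le n^{-\alpha+3\eta}$. □

**Remark 1** (Consecutive pairs). For even $n$, let $\mathcal N(i)$ be the partner of $i$ when ranks $\{1,2\},\{3,4\},\ldots$ are paired. Then (N1) and (N2) hold with $K=1$. For (N3), join the cells of two partners by a chain of adjacent cells and choose a unit in each intermediate cell. Some step spans the partners' score gap, which is therefore at most $(2h)^\beta\le\delta$. Theorem 1 follows for this matching.

### A.4 Lower bounds for lists

We use a version of Assouad's lemma (see Tsybakov, 2009). Write $\omega^b$ for $\omega\in\{0,1\}^J$ with bit $b$ flipped.

**Lemma 6** (Hidden bits). *Let $\tau_\omega=\tau_0+\sum_{b=1}^J\omega_bg_b\in\mathcal H_\beta$, where the $g_b$ have essentially disjoint supports and $n\|g_b\|^2\le1$. Build the observed graphs for $\tau_\omega$ and $\tau_{\omega^b}$ from the same covariates and keys. Suppose they differ with probability at most $1/4$, averaged over uniform $\omega$ and $b$. Then the minimax risk is at least $J\min_b\|g_b\|^2/32$.*

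*Proof.* Given the covariates, the two Gaussian response laws have total variation at most $\frac12\{\sum_ig_b(X_i)^2\}^{1/2}$. This has expectation at most $1/2$. The two laws of the full data thus have average total variation at most $3/4$.

On the support of $g_b$, the squared error of any estimator, averaged over the two hypotheses, is at least $\|g_b\|^2(1-\mathrm{TV})/8$. Sum over $b$ and average over $\omega$. □

**Bumps.** For a box $b$ with side $\ell$ and center $x_b$, put

$$\psi_b(x)=\min\{1,(2-4\|x-x_b\|_\infty/\ell)_+\}.$$

This function is $4/\ell$-Lipschitz and vanishes outside the box. At a uniform point of the box, its value has an atom of mass $2^{-d}$ at one and a density between $d2^{-d}$ and $d/2$ on $(0,1)$.

**Staircases.** For an integer $M\ge1$ and $0<\kappa\le1$, define a finite analogue $\Phi$ of the Cantor function on $[0,1]$. For $q=1,\ldots,M$, it rises linearly from $(q-1)/M$ to $q/M$ on a *riser* of length $\kappa M^{-1/\beta}/2$ centered at $(q-\frac12)/M$. It is constant on the remaining *terraces*, each of length at least $1/(4M)$. Then

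$$|\Phi(u)-\Phi(v)|\le3\kappa^{-\beta}|u-v|^\beta.\tag{5}$$

Indeed, an interval of length at most $1/(2M)$ meets the interior of at most one riser. There the change is at most $M^{-1}(2M^{1/\beta}|u-v|/\kappa)^\beta$. For longer intervals, use $|\Phi(u)-u|\le1/(2M)$.

*Proof of Theorem 2.* We give three constructions.

*The bound $n^{-2/3}$.* Divide the first coordinate into intervals of length $\ell=1/\lceil n^{1/3}\rceil$. Take $\tau_0=x_1/2$, and let $g_b$ be the tent of slopes $\pm\epsilon$ on interval $b$, for a small constant $\epsilon$. All hypotheses give the same ranks.

Flipping bit $b$ changes a list only if it reverses a unit's distance comparison between two units on opposite sides, each within $K$ ranks. Let $y$ be the length of the first-coordinate interval between those two units. This interval must contain one of the three kinks of $g_b$, and the middle unit must be within $C\epsilon y$ of its midpoint. The expected number of such triples is at most

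$$Cn^3\int_0^1\epsilon y^2\,\Pr\{\mathrm{Bin}(n-3,y)\le2K\}\,dy\le C\epsilon .$$

For small $\epsilon$, Lemma 6 gives risk at least $c\ell^2$.

*The bound $n^{-2\beta/d}$.* Use boxes of side $\ell=1/\lceil(4n)^{1/d}\rceil$, with $\tau_0=0$ and $g_b=\ell^\beta\psi_b/8$. A flip changes the lists only if its box is occupied, which has probability at most $1/4$. Lemma 6 gives risk at least $c\ell^{2\beta}$.

*The remaining case.* We may now assume $D>d$ and $2\beta/D<2/3$. Then $D=\min(D_1,d+2\beta)$. Set

$$\delta=\frac{n^{-\beta/D}}{\log^3n},\qquad \ell=\frac1{\lceil(n\delta^2)^{1/d}\rceil},\qquad m=n\ell^d,\qquad M=\Big\lfloor\frac m{\log^2n}\Big\rfloor,\qquad \kappa=\frac{\delta^{1/\beta}}\ell .$$

Here $c\delta^{-2}\le m\le\delta^{-2}$, and $\kappa\le C(n\delta^{(d+2\beta)/\beta})^{1/d}\to0$. Choose $\gamma_b\in[1,2]$ with pairwise irrational ratios, and define

$$\tau_\omega=\frac\delta{100}\sum_b\gamma_b(1+\omega_b)\Phi(\psi_b).$$

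By (5), each summand has Hölder constant at most $1/2$, so $\tau_\omega\in\mathcal H_\beta$. Also $c\delta^2\ell^d\le\|g_b\|^2\le1/n$.

With high probability, every terrace of every box holds more than $K$ units. A terrace unit then lists only units with exactly its score, chosen by the keys. Positive terrace values differ between boxes, so the classes of equal scores do not depend on $\omega$. Neither do these lists.

The expected number of riser units in a box is

$$\theta\le Cm\kappa M^{1-1/\beta}\le C(n\delta^{D_1/\beta})^{1/d}(\log n)^{2/\beta}\to0 .$$

A riser unit outside box $b$ keeps its list under the flip unless it lists a unit of box $b$ under one of the two hypotheses. For each $\omega$, the riser units list at most $KJ\theta$ units in expectation, where $J$ is the number of boxes. The average probability of a change is therefore at most $(1+2K)\theta+o(1)$. Lemma 6 gives risk at least $c\delta^2$.

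This proves the lower bound. The exponent follows from Theorem 1 with $\Delta=\zeta_n=0$ and $\eta$ arbitrarily small. □

### A.5 Lower bound for mutual graphs

The construction places the informative units just above heavily populated score values, where their choices are never reciprocated.

*Proof of Theorem 3.* Take $\kappa=1$ and $M=\lfloor n/\log^2n\rfloor$. Choose $\ell$ with $1/\ell$ an even integer and

$$\ell\asymp n^{-\alpha_1/(2\beta)}(\log n)^{-4/\beta}.$$

Tile the half-cube $x_1>1/2$ by boxes of side $\ell$. Put $\chi(x)=\exp\{-\Gamma/(x_1-\frac12)\}$ there and $\chi=0$ elsewhere. This function is 1-Lipschitz for every $\Gamma\ge1$. Define

$$u_\omega=(1-2x_1)_++\sum_b\omega_b\psi_b,\qquad \tau_\omega=\frac{\ell^\beta}{100}\{\Phi(u_\omega)+\chi\}.$$

By (5), $\tau_\omega\in\mathcal H_\beta$. It has the form in Lemma 6, with $\|g_b\|^2\asymp\ell^{d+2\beta}=o(1/n)$. We omit the common factor $\ell^\beta/100$ when comparing scores.

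With high probability, each terrace holds more than $K$ units from the half-cube $x_1\le1/2$. Call these units *anchors*. For almost every such sample and all sufficiently large $\Gamma$, the mutual graph has the following form under every $\omega$.

1. Anchors list only anchors of the same score. Their edges do not depend on $\omega$.
2. Every other terrace unit $i$ is isolated. It is at distance $\chi(X_i)$ from more than $K$ anchors. Apart from anchors, it can list only units $j$ on the same terrace with $\chi(X_j)\le2\chi(X_i)$. For large $\Gamma$ this forces $X_{j1}<X_{i1}$, so the choice is not reciprocated.
3. The remaining edges join units on a common riser and are determined by those units' values of $\Phi(u_\omega)$. Indeed, $i$ lists the riser unit $j$ exactly when $j$ is closer than both neighboring terrace values and fewer than $K$ units on that riser are closer still.

There are finitely many $\omega$. We can therefore fix a finite $\Gamma=\Gamma(n)$ for which this description holds with probability at least $7/8$.

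Changing $\omega_b$ from zero to one then changes the graph only if a new riser unit in box $b$ shares its riser with another unit. The probability of this is at most

$$M\cdot Cn\ell^dM^{-1/\beta}\cdot CnM^{-1/\beta}\le Cn^{3-2/\beta}\ell^d(\log n)^{4/\beta-2}\to0,$$

because $d\alpha_1/(2\beta)\ge3-2/\beta$. Lemma 6 gives risk at least $c\ell^{2\beta}$. □

### A.6 Rounded scores

*Proof of Theorem 4.* The rounded score has at most $2n^{1/3}$ levels. Let $\pi_b$ be the probability of level $b$. Call it *heavy* if $n\pi_b\ge\log^2n$, and *light* otherwise.

*A large matching.* Within a level, sort the keys and divide the gaps between them into disjoint consecutive triples. If a middle gap is the smallest of its triple, its endpoints are each other's nearest neighbors and form an edge of $\mathcal E$. By exchangeability of the gaps, these events are independent with probability $1/3$. Chernoff bounds show that, with high probability, every heavy level contains at least $n\pi_b/20$ disjoint edges of this kind.

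*Dimension.* Condition on the levels and keys. The endpoints of these edges are independent draws from their levels. Their contribution to $\Omega(f)$ thus has expectation at least

$$\frac1{10}\sum_{b\text{ heavy}}\pi_b\operatorname{Var}\{f(X)\mid\bar s(X)=b\}.\tag{6}$$

On cell functions, the quadratic form $\mathbb E[f(X)^2;\ \bar s(X)\text{ light}]$ has trace $p\Pr(\text{light})\le2n^{1/3}$. At most $4n^{1/3}$ of its eigenvalues exceed $1/2$.

Restrict to functions that are orthogonal to the corresponding eigenfunctions and have mean zero on every heavy level. This subspace has codimension at most $6n^{1/3}$, and on it (6) is at least $\|f\|^2/20$. Each matching edge contributes an independent form of norm at most $2p/n\le2/\log^2n$. By (F3), with high probability $\Omega(f)\ge\|f\|^2/40$ throughout the subspace. Hence $\dim\mathcal S\le6n^{1/3}$.

*Approximation.* Let $\tau_h$ be the cell average of $\tau$, so that $\|\tau_h-\tau\|_\infty\le h^\beta$. Let $f^\circ$ be its projection onto $\mathcal S$. The definition of $\mathcal S$ gives $\|\tau_h-f^\circ\|^2\le40\,\Omega(\tau_h)$.

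Each gap between consecutive scores is spanned by at most $K^2$ edges, and the gaps sum to at most one. Thus $\Omega(\bar s)\le K^2/n$. Since all degrees are at most $K$, every $\Lambda$-Lipschitz $\phi$ satisfies

$$\Omega(\tau_h)\le4K\|\tau_h-\phi\circ\bar s\|_n^2+2\Lambda^2K^2/n .$$

Taking expectations and then the infimum over $\phi$ gives

$$\mathbb E\|\tau_h-f^\circ\|^2\le C(\Delta+h^{2\beta}+n^{-2/3}).$$

On balanced samples, $\|\tau_h-f^\circ\|_n^2\le2\|\tau_h-f^\circ\|^2$. Apply Lemma 1 with $H=6n^{1/3}$. Clipping cannot increase the risk. □
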